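\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title[Limits to conditional confusion matrices]{Sharp limits to conditional confusion matrices under sparse joint shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under sparse joint shift (SJS), the target class probabilities can be recovered by inverting the confusion matrix of a classifier conditional on the shifted features. If it is not known in advance which features will shift, one classifier has to serve $D$ candidate sets of features. We determine the worst-case cost of this requirement. With $\ell$ classes and discrete features, a hard classifier may need $(\ell-1)D+1$ outputs to give all the matrices full rank, and never needs more. With two classes and two outputs, a randomised classifier can always retain any fraction below $1/D$ of the conditional separation of the classes, and the constant $1/D$ is optimal. Retaining a fixed fraction may take exponentially many outputs in $D$. When $m$ out of $d$ features shift, the worst-case target sample size for the best single classifier is of order $d^{2m}$, even for sources on which classifiers tailored to the shifted features need only samples of bounded size.
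\end{abstract}

\maketitle

\section{Introduction}

\emph{Sparse joint shift (SJS)}, due to Chen et al.~\cite{Chen}, lets the labels shift together with a few features. Tasche~\cite{Tasche} showed in his Theorem~4.7 that SJS is identifiable whenever a certain matrix of conditional expectations has full rank. The matrix is built from statistics which the user has to supply. If these are the predictions of a classifier, it is a conditional confusion matrix, and its inversion gives an estimator of the target class probabilities. In Sections~4.2 and~5.3 of \cite{Tasche}, Tasche raised the question of how easily suitable statistics can be found and suggested that a ``reasonably accurate'' classifier is likely to do.

A classifier, however, is normally fixed before anyone knows which features will shift. Its confusion matrices then ought to be invertible, and not close to singular, for every candidate set of features. These requirements can conflict. Take binary features $X_1$, $X_2$ and $X_3=X_1+X_2 \bmod 2$, and two classes whose posterior probabilities are different at the four possible feature vectors. For each $j$, some hard classifier has invertible confusion matrices conditional on $X_j$. But any two of the four vectors form a level set of one of the features. Hence a hard classifier that works for all three features needs four outputs.

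This paper quantifies the conflict for $\ell$ classes and $D$ candidate sets. It contributes the following results:
\begin{itemize}
\item For discrete features, $(\ell-1)D+1$ outputs always suffice for a hard classifier to satisfy all rank conditions, and this number cannot be lowered in general (Theorem~\ref{th:hard} below).
\item For arbitrary features, a randomised classifier with only $\ell$ outputs can retain a fraction of order $1/D$ of the conditional separation of the classes, almost surely and for all candidates at once (Theorem~\ref{th:exist} below). The proof rests on a conditional version of the plank theorem (Lemma~\ref{le:plank}).
\item For two classes the fraction is exactly $1/D$ in the worst case if $D$ is odd. If the candidates are the sets of $s$ out of $d$ features, it is of order $d^{-s}$ (Theorem~\ref{th:lower} and Corollary~\ref{co:order} below). This is so even though every candidate has an almost perfect classifier of its own. For more classes, the order $1/D$ is optimal up to a logarithm (Proposition~\ref{pr:multi}).
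\item Additional outputs help only slowly. With two classes and $D^2\le K\le 2^D$ outputs, the worst-case fraction is of order $\sqrt{\log(K)/D}$ (Theorem~\ref{th:many} below).
\item The loss is statistically real: it can inflate the necessary target sample size by a factor of order $d^{2s}$ (Proposition~\ref{pr:sample} below).
\end{itemize}

Section~\ref{se:related} reviews earlier work, and Section~\ref{se:setting} defines the quantities we study. The results on confusion matrices follow in Section~\ref{se:analyses}, those on sample sizes in Section~\ref{se:sample}. Appendix~\ref{se:tools} lists the standard tools we use, and Appendix~\ref{se:proofs} contains the three longer proofs.

\section{Related work}
\label{se:related}

The closest work concerns the use of confusion matrices under dataset shift:
\begin{itemize}
\item Prior probability shift. The confusion matrix method is described by Saerens et al.~\cite{Saerens}. Lipton et al.~\cite{Lipton} bounded its error in terms of the conditioning of the matrix, and Garg et al.~\cite{Garg} traced its inefficiency to the coarseness of the classifier output. In our terms, this is the case $D=1$.
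\item Sparse joint shift. Theorem~3 of Chen et al.~\cite{Chen}, on their algorithm SEES-d, assumes that one given classifier has conditional confusion matrices of full rank for a whole family of feature sets. The conditional confusion matrix method is due to Tasche~\cite{Tasche,TascheInv}. These papers do not examine whether a suitable classifier exists or how good its matrices can be.
\item Posterior-based methods. Teisseyre and Mielniczuk~\cite{Teisseyre} treat a given set of shifted features by an EM algorithm. Methods like theirs, which process the real-valued posterior probabilities, are not subject to our sample size bound.
\end{itemize}

The other thread is geometric. Bang~\cite{Bang} solved Tarski's plank problem by maximising a quadratic form over a choice of signs. Ball~\cite{Ball} deduced that for any $N$ unit functionals on a normed space, there is a point of the unit ball at which all of them are at least about $1/N$ in absolute value. Nazarov~\cite{Nazarov} used Bang's method to obtain the order $1/\sqrt N$ for bounded functions tested against systems with a Bessel-type inequality. Applied to our binary problem, Ball's theorem gives the fraction $1/N$, where $N$ is the total number of atoms of all candidates. This bound depends on the number of feature values and is void for continuous features. Lemma~\ref{le:plank} replaces $N$ with $D$. Its proof combines Bang's idea with a change of density in the spirit of Lewis~\cite{Lewis}. We are not aware of an earlier conditional version.

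Theorem~\ref{th:many} borrows two further ideas. Its example uses secret sharing that resists tests of the `cylinder intersection' type (Babai et al.~\cite{BNS}, Kumar et al.~\cite{KMS}). The matching classifier uses the known fact that random $\pm1$ polytopes contain large cubes (Giannopoulos and Hartzoulaki~\cite{GH}). We prove the versions we need.

\section{Setting}
\label{se:setting}

We work in the measure-theoretic setting of Tasche~\cite{Tasche}. Vectors are columns, $|\cdot|$ is the Euclidean norm, $\Vert\cdot\Vert_1$ is the sum of absolute values, and $\log$ is the natural logarithm.

\begin{assumption}\label{as:setting}{\it
$(\Omega,\mathcal{M},P)$ is a probability space, with $P$ the \emph{source distribution}. The classes $A_1,\ldots,A_\ell\in\mathcal{M}$, $\ell\ge2$, form a partition of $\Omega$, and the sub-$\sigma$-algebra $\HH\subset\mathcal{M}$ represents the features. Let $\eta=(P[A_i\,|\,\HH])_{i=1,\ldots,\ell}$. Sub-$\sigma$-algebras $\G_1,\ldots,\G_D$ of $\HH$, the \emph{candidates}, are given such that
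\begin{equation}\label{eq:gram}
E_P[\eta\,\eta^\top\,|\,\G_j]\ \text{is almost surely invertible},\qquad j=1,\ldots,D.
\end{equation}}
\end{assumption}

We speak of a \emph{$(d,s)$-source}, $1\le s<d$, if Assumption~\ref{as:setting} holds, $\HH=\sigma(X_1,\ldots,X_d)$ for features with finitely many values, and the candidates are the $D=\binom ds$ $\sigma$-algebras generated by the subvectors $X_J$ with $|J|=s$. The atoms of positive probability of a finite candidate are called \emph{cells}. If $m$ features shift, the conditional confusion matrix method corresponds to $s=m$. The rank conditions in Theorem~4.7 of \cite{Tasche} and Theorem~3 of \cite{Chen} involve unions of two sets of features and correspond to $s=2m$.

Let $P_i=P[\,\cdot\,|\,A_i]$. For a candidate $\G$, \eqref{eq:gram} implies $P[A_i\,|\,\G]>0$ almost surely. Hence we can define the vector $L=L^{\G}$ with components $L_i=\eta_i/P[A_i\,|\,\G]$. Conditional on $\G$, $L_i$ is the density of $P_i$ with respect to $P$ on $\HH$.

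\begin{definition}[Conditional confusion matrix]
A \emph{classifier with $K$ outputs} is an $\HH$-measurable probability vector $g=(g_1,\ldots,g_K)$. Its output $C\in\{1,\ldots,K\}$ is drawn according to $g$ by means of an independent random number. The classifier is \emph{hard} if all $g_c$ take only the values $0$ and $1$. Its \emph{confusion matrix conditional on} $\G$ is the $K\times\ell$ matrix
\begin{equation}\label{eq:R}
R\ =\ R(g,\G)\ =\ \bigl(E_{P_i}[g_c\,|\,\G]\bigr)_{c,i}\ =\ E_P[g\,L^\top\,|\,\G].
\end{equation}
We say that $g$ satisfies the \emph{rank condition} for $\G$ if $R$ has rank $\ell$ almost surely.
\end{definition}

Condition \eqref{eq:gram} says that $g=\eta$ satisfies all rank conditions. Without it no classifier could do so, because a null vector of $E_P[\eta\,\eta^\top|\,\G]$ is also one of $E_P[g\,\eta^\top|\,\G]$.

A target distribution $Q\ll P$ with positive class probabilities is related to $P$ through $\G$-SJS if $Q_i[H\,|\,\G]=P_i[H\,|\,\G]$ for all $i$ and $H\in\HH$. By Theorem~4.1 of \cite{Tasche}, this holds if and only if each $Q_i=Q[\,\cdot\,|\,A_i]$ has a $\G$-measurable density with respect to $P_i$ on $\HH$. In this case the law of total probability gives
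\begin{equation}\label{eq:total}
E_Q[g\,|\,\G]\ =\ R\,\bigl(Q[A_i\,|\,\G]\bigr)_{i=1,\ldots,\ell}.
\end{equation}
The conditional confusion matrix method solves \eqref{eq:total} for the class probabilities.

Let $V=\{v\in\mathbb{R}^\ell:\sum_i v_i=0\}$. Suppose that the conditional class probabilities of two such targets differ by $v\in V$. Then the $L^1$-distance of their conditional feature distributions is $E_P[\,|v\cdot L|\,|\,\G]$, and that of their conditional output distributions is $\Vert R\,v\Vert_1$. We compare the two.

\begin{definition}[Retention]\label{de:retention}
The \emph{retention} $\varrho(g)\in[0,1]$ of a classifier $g$ is the largest number $\varrho$ such that for every candidate $\G$ and every $v\in V$, almost surely
\begin{equation*}
\Vert R(g,\G)\,v\Vert_1\ \ge\ \varrho\,E_P\bigl[\,|v\cdot L^{\G}|\,\bigm|\,\G\bigr].
\end{equation*}
\end{definition}

The columns of $R$ sum to one, so the kernel of $R$ lies in $V$. Positive retention therefore implies the rank condition for all candidates.

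\begin{remark}\label{rm:binary}
Let $\ell=2$ and $\psi_j=\eta_1-P[A_1\,|\,\G_j]$. Then $\varrho(g)$ is the largest $\varrho$ with
\begin{equation}\label{eq:binary}
\sum_{c=1}^K\bigl|E_P[g_c\,\psi_j\,|\,\G_j]\bigr|\ \ge\ \varrho\,E_P\bigl[\,|\psi_j|\,\bigm|\,\G_j\bigr],\qquad j=1,\ldots,D.
\end{equation}
If also $K=2$, then $\det R=R_{11}-R_{12}$ is the conditional true positive rate minus the conditional false positive rate. In this case \eqref{eq:binary} reads $|\det R(g,\G_j)|\ge\varrho\,\gamma_j$, where $\gamma_j=\frac12E_P[\,|L_1-L_2|\,|\,\G_j]\le1$ is the conditional total variation distance of the classes. The hard classifier that predicts $A_1$ on $\{\psi_j>0\}$ has determinant $\gamma_j$. So for $D=1$ nothing is lost, and any loss is due to the number of candidates.\hfill\qed
\end{remark}

\section{Analyses of conditional confusion matrices}
\label{se:analyses}

\subsection{The rank condition for hard classifiers}

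We begin with the qualitative question.

\begin{theorem}\label{th:hard}\
\begin{itemize}
\item[(i)] Under Assumption~\ref{as:setting} with finite $\HH$, there is a hard classifier with $(\ell-1)D+1$ outputs that satisfies the rank condition for all candidates.
\item[(ii)] Let $\ell$ be a prime power and $D=(\ell^k-1)/(\ell-1)$ for some $k\ge2$. Then there is a $(D,1)$-source for which no hard classifier with fewer outputs has this property.
\end{itemize}
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:hard}}]
Show (i): Let $K=(\ell-1)D+1$ and start with $g=(\eta,0,\ldots,0)$. For every cell $F$, the matrix $M=E_P[\one_F\,g\,\eta^\top]$ has rank $\ell$. We make $g$ hard on one atom $H$ of $\HH$ after the other while preserving this property. Atoms of probability zero are irrelevant.

Changing the value of $g$ on $H\subset F$ from $y_0$ to a probability vector $y$ turns $M$ into $M+(y-y_0)\,a^\top$, with $a=E_P[\one_H\,\eta]$. Suppose that the new matrix has a null vector $v\ne0$. As $M$ is injective, we may scale $v$ such that $a\cdot v=1$. Then $y=y_0-Mv$. Summing the components gives $b\cdot v=0$ for $b=E_P[\one_F\,\eta]\ne0$. The set $\{v: a\cdot v=1,\ b\cdot v=0\}$ is empty or an affine space of dimension $\ell-2$. Hence the harmful values $y$ lie in an affine space of dimension at most $\ell-2$, which contains at most $\ell-1$ of the $K$ standard unit vectors. Since $H$ lies in at most $D$ cells, some standard unit vector harms none of them.

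Show (ii): Let $u$ be uniform on $\mathbb{F}_\ell^k$, a space with $\ell^k=(\ell-1)D+1$ points and $D$ directions. Let $X_j$ be the line through $u$ in the $j$-th direction. The features determine $u$. Number the points and give the $t$-th point a posterior proportional to $(1,t,\ldots,t^{\ell-1})$. Any $\ell$ of these vectors are linearly independent, so \eqref{eq:gram} holds. A hard classifier with fewer than $\ell^k$ outputs gives two points the same output. On the line through them, $R$ has at most $\ell-1$ non-zero rows.
\end{proof}

\subsection{How much can always be retained?}

Randomisation removes the obstruction of Theorem~\ref{th:hard}, since $g=\eta$ is admissible. But the resulting matrices may be arbitrarily close to singular. The next theorem shows that any classifier can be repaired, by overriding its output with probability $\theta$, such that its retention is bounded below independently of the source.

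\begin{theorem}[Guaranteed retention]\label{th:exist}
Under Assumption~\ref{as:setting}, let $g^0$ be a classifier with $\ell$ outputs, $0<\theta\le1$, and
\begin{equation*}
\varrho\ <\ \frac{\theta\,c_\ell}{D},\qquad\text{where}\quad c_\ell=\sqrt{\frac{2}{\ell\,(\ell-1)^3}}.
\end{equation*}
Then there is a classifier $g^1$ with $\ell$ outputs such that $(1-\theta)\,g^0+\theta\,g^1$ has retention at least $\varrho$. In particular, for $\ell=2$ every retention level below $1/D$ can be reached.
\end{theorem}

The theorem follows from the next lemma, which is proved in Appendix~\ref{se:proofs}.

\begin{lemma}[Conditional plank lemma]\label{le:plank}
Let $\G_1,\ldots,\G_D$ be sub-$\sigma$-algebras in a probability space $(\Omega,\HH,P)$. Let $f_0,\psi_1,\ldots,\psi_D$ be bounded random vectors in $\mathbb{R}^r$ such that every $E_P[\psi_j\psi_j^\top\,|\,\G_j]$ is almost surely invertible. Then for every $0<\eps<1$ there is a random vector $f$ in $\mathbb{R}^r$ with $|f|\le1$ such that for all $j$ and all $v\in\mathbb{R}^r$, almost surely
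\begin{equation*}
\bigl|E_P[(f_0+f)\,(v\cdot\psi_j)\,|\,\G_j]\bigr|\ \ge\ \frac{(1-\eps)^2}{r\,D}\,E_P\bigl[\,|v\cdot\psi_j|\,\bigm|\,\G_j\bigr].
\end{equation*}
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:exist}}]
Identify $V$ isometrically with $\mathbb{R}^{r}$, $r=\ell-1$. Let $\psi_j$ be the orthogonal projection of $L^{\G_j}$ onto $V$, multiplied by the positive $\G_j$-measurable factor $\min_iP[A_i\,|\,\G_j]$. Then $|\psi_j|\le1$, and \eqref{eq:gram} gives the invertibility needed for Lemma~\ref{le:plank}. Let $e=(1/\ell,\ldots,1/\ell)$ and $\kappa=1/\sqrt{\ell(\ell-1)}$, and apply the lemma with $f_0=(1-\theta)(g^0-e)/(\theta\kappa)$.

The components of a unit vector in $V$ are at most $\sqrt{(\ell-1)/\ell}$ in absolute value. Hence $g^1=e+\kappa f$ is a classifier, and
\begin{equation*}
g\ =\ (1-\theta)\,g^0+\theta\,g^1\ =\ e+\theta\,\kappa\,(f_0+f).
\end{equation*}
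For $v\in V$ we have $E_P[v\cdot L^{\G_j}\,|\,\G_j]=0$, and therefore
\begin{equation*}
R(g,\G_j)\,v\ =\ \theta\,\kappa\,E_P\bigl[(f_0+f)\,(v\cdot L^{\G_j})\bigm|\G_j\bigr].
\end{equation*}
Every $y\in V$ satisfies $\Vert y\Vert_1\ge\sqrt2\,|y|$, because its positive and negative parts both have $\Vert\cdot\Vert_1$-norm $\Vert y\Vert_1/2$. The lemma thus gives $\varrho(g)\ge(1-\eps)^2\,\theta\,c_\ell/D$.
\end{proof}

Theorem~\ref{th:exist} controls the absolute values of the determinants but not their signs. This is unavoidable, and it shows that accuracy can be the wrong objective.

\begin{example}[Good retention may require being worse than chance]
Let $\ell=2$, $n\ge2$, and let $u$ be uniform on $\{1,\ldots,2n\}$, with $\eta_1\in(0,1)$ strictly increasing in $u$. Let the cells of $X_1$ be $\{1,2\},\{3,4\},\ldots$ and those of $X_2$ be $\{2,3\},\{4,5\},\ldots,\{2n,1\}$. This is a $(2,1)$-source. On any cell $F=\{u,u'\}$ with two points, a classifier with two outputs satisfies
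\begin{equation}\label{eq:pair}
\det R\ =\ \bigl(g_1(u')-g_1(u)\bigr)\,\bigl(P_1[u'\,|\,F]-P_2[u'\,|\,F]\bigr),
\end{equation}
and the absolute value of the second factor is the total variation distance of the classes on $F$. Here this factor is positive for $u'>u$. If $\det R\ge0$ on all cells, then $g_1$ is non-decreasing, and hence $\varrho(g)\le1/(2n-1)$. This applies to the Bayes classifier and to $g=\eta$. The hard classifier that reports the parity of $u$ has retention $1$.\hfill\qed
\end{example}

\subsection{Limits to retention}

We now show that Theorem~\ref{th:exist} cannot be improved for two classes, even if the classification problem is as easy as one could wish.

\begin{theorem}[Worst-case sources]\label{th:lower}
Let $1\le s<d$ and $0<\eps<1/2$. Suppose that
\begin{equation}\label{eq:n}
\begin{split}
&n=d+1,\ \text{with}\ s=1\ \text{and}\ d\ \text{odd},\qquad\text{or}\\
&n=q^s,\ \text{with}\ q\ \text{a prime power and}\ s^2q\le d.
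\end{split}
\end{equation}
Then there is a $(d,s)$-source with two equally likely classes such that:
\begin{itemize}
\item[(i)] The Bayes error is at most $\eps$, and each candidate has a hard classifier with two outputs whose two error rates are at most $\eps$ on all of its cells.
\item[(ii)] Every classifier with two outputs has retention at most $1/(n-1)$. In particular, $|\det R|\le1/(n-1)$ on some cell.
\item[(iii)] Every hard classifier with fewer than $n$ outputs violates the rank condition for some candidate.
\end{itemize}
\end{theorem}

The construction starts from a set of feature vectors in which every pair can be singled out by $s$ features.

\begin{lemma}\label{le:code}
Under \eqref{eq:n}, there are a finite set $\Sigma$ and a set $U\subset\Sigma^d$ of $n$ words with the following property. For any two distinct $u,u'\in U$, there is a set $J$ of $s$ coordinates such that $\{x\in U:x_J=u_J\}=\{u,u'\}$.
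\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{le:code}}]
In the first case of \eqref{eq:n}, split the edges of the complete graph on $d+1$ vertices into $d$ perfect matchings. The $j$-th letter of the word of a vertex is its edge in the $j$-th matching.

In the second case, the word of $z\in\mathbb{F}_q^s$ has a letter for each triple $(i,k,\lambda)\in\{1,\ldots,s\}^2\times\mathbb{F}_q$, namely
\begin{equation*}
z_k-\lambda\,z_i\quad\text{if}\ k\ne i,\qquad\qquad z_i^2-\lambda\,z_i\quad\text{if}\ k=i.
\end{equation*}
The other $d-s^2q$ letters are zero. The letters $(i,i,0)$ and $(i,i,1)$ determine $z_i$, so the words are distinct. Given $z\ne z'$, choose $i$ with $z_i\ne z_i'$. Let $\lambda_i=z_i+z_i'$ and $\lambda_k=(z_k-z_k')/(z_i-z_i')$ for $k\ne i$, and let $J=\{(i,k,\lambda_k):k=1,\ldots,s\}$. The words of $z$ and $z'$ agree on $J$. If the word of $y$ agrees with them on $J$, then the letter $(i,i,\lambda_i)$ gives $(y_i-z_i)(y_i-z_i')=0$. The other letters in $J$ determine $y$ from $y_i$. Hence $y\in\{z,z'\}$.
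\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:lower}}]
Enlarge $\Sigma$ by two new symbols to $\bar\Sigma$. Call the sets $\{x\in\bar\Sigma^d:x_J=y\}$ with $|J|=s$ \emph{slices}. For each pair in $U$, fix a slice as given by Lemma~\ref{le:code} and call it \emph{critical}. Let $U^\ast$ consist of $U$ and all words that lie in no critical slice. Then each critical slice contains exactly two words of $U^\ast$.

Any other slice $\{x_J=y\}$ contains at least two words of $U^\ast$. To see this, fill all coordinates outside $J$ with the first new symbol, or all with the second. Every other slice through one of these two words prescribes a new symbol and hence is not critical.

Enumerate $U^\ast$ as $x^1,x^2,\ldots$, let $P[A_1]=P[A_2]=1/2$, and choose
\begin{equation*}
P_1[X=x^t]\ \propto\ \eps^{-t},\qquad P_2[X=x^t]\ \propto\ \eps^{t}.
\end{equation*}
Different words have different posteriors, so \eqref{eq:gram} holds. Conditional on any non-empty subset of $U^\ast$, $P_1$ gives probability at least $1-\eps$ to its last word and $P_2$ gives probability at least $1-\eps$ to its first word. Predicting $A_1$ exactly at the last word of $U^\ast$, or at the last word of each cell of a given candidate, proves (i).

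For any classifier with two outputs, there are distinct $u,u'\in U$ with $|g_1(u)-g_1(u')|\le1/(n-1)$. They form a cell, and \eqref{eq:pair} proves (ii). A hard classifier with fewer than $n$ outputs is constant on some pair in $U$. On this cell $R$ has rank one, which proves (iii).
\end{proof}

For $d\ge2s^2$ we can take for $q$ a power of two with $d/(2s^2)<q\le d/s^2$. Theorems~\ref{th:exist} and~\ref{th:lower} then combine as follows.

\begin{corollary}\label{co:order}
Let $\varrho^\ast(d,s)=\inf_P\sup_g\varrho(g)$, where $P$ ranges over the $(d,s)$-sources with two classes and $g$ over the classifiers with two outputs. Then $\varrho^\ast(d,1)=1/d$ for odd $d\ge3$, and
\begin{equation*}
\binom ds^{-1}\ \le\ \varrho^\ast(d,s)\ \le\ 2\,\Bigl(\frac{2s^2}{d}\Bigr)^{s}\qquad\text{for}\ d\ge2s^2.
\end{equation*}
\end{corollary}

\begin{remark}
The geometric weights are needed only for Theorem~\ref{th:lower}~(i). Statements (ii) and (iii) hold for every source with support $U^\ast$ and distinct posteriors, for instance with uniformly distributed feature vectors and nearly balanced classes on all cells. Statement (ii) does not depend on zero probabilities either. If $P$ is perturbed slightly to full support on $\bar\Sigma^d$, the conditional distributions on the critical slices change little in total variation. Hence the bound changes little, uniformly in $g$.\hfill\qed
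\end{remark}

With more than two classes, the dependence of Theorem~\ref{th:exist} on $D$ is still right up to a logarithm.

\begin{proposition}\label{pr:multi}
For each $\ell\ge3$ there is a constant $C_\ell$ with the following property. For all sufficiently large $d$, there is a $(d,1)$-source with $\ell$ classes for which every classifier with $\ell$ outputs has retention at most $C_\ell\log(d)/d$.
\end{proposition}

The proof, by random partitions, is in Appendix~\ref{se:proofs}.

\subsection{Classifiers with many outputs}

An obvious remedy is to allow more outputs than classes, for instance by binning a score. By Theorem~\ref{th:hard}, $D+1$ outputs secure the rank condition for two classes. Good conditioning is far more expensive.

\begin{theorem}\label{th:many}
Let $\ell=2$.
\begin{itemize}
\item[(i)] For all $1\le s<d$ and $\eps>0$, there is a $(d,s)$-source with $1/4\le\eta_1\le3/4$ such that for every $K\ge2$ and every classifier $g$ with $K$ outputs
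\begin{equation*}
\varrho(g)\ \le\ \sqrt{\frac{2\log K}{D}}+\eps,\qquad D=\binom ds.
\end{equation*}
\item[(ii)] There is an absolute constant $c>0$ such that under Assumption~\ref{as:setting}, for $\max(2,D^2)\le K\le2^D$, some classifier with $K$ outputs has retention at least $c\,\sqrt{\log(K)/D}$.
\end{itemize}
\end{theorem}

Theorem~\ref{th:many} is proved in Appendix~\ref{se:proofs}. By (i), a retention of $1/2$ cannot be guaranteed with fewer than $e^{D/8}$ outputs. By \eqref{eq:binary}, the hard classifier with $2^D$ outputs that reports the signs of $\psi_1,\ldots,\psi_D$ has retention $1$. Thus, up to a constant factor in the number of output bits, nothing beats running a separate classifier for each of the $\binom ds$ candidates.

\section{How large must the target sample be?}
\label{se:sample}

Let $\ell=K=2$, and suppose that $P$ is known and that $Q$ is related to $P$ through $\G$-SJS for $\G=\sigma(X_J)$. The conditional confusion matrix method observes $N$ independent copies of $(X_J,C)$ under $Q$. It estimates $Q[A_1]$ by the sample mean $\widehat q$ of
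\begin{equation*}
Z\ =\ \bigl(\one_{\{C=1\}}-R_{12}\bigr)\big/\det R.
\end{equation*}
By \eqref{eq:total}, $E_Q[Z\,|\,\G]=Q[A_1\,|\,\G]$. If $|\det R|\ge\delta$ almost surely, then $\widehat q$ is unbiased, and the decomposition of the variance conditional on $\G$ gives
\begin{equation}\label{eq:var}
\mathrm{var}_Q[\widehat q\,]\ \le\ \frac1N\Bigl(\frac14+\frac1{4\,\delta^2}\Bigr)\ \le\ \frac1{2\,N\,\delta^2}.
\end{equation}

\begin{proposition}\label{pr:sample}
Consider the source of Theorem~\ref{th:lower} with $\eps=1/4$.
\begin{itemize}
\item[(i)] If the classifier may depend on $J$, then $\mathrm{var}_Q[\widehat q\,]\le2/N$ can be achieved for all $J$ and $Q$.
\item[(ii)] There is a single classifier with $\mathrm{var}_Q[\widehat q\,]\le8\binom ds^2/N$ for all $J$ and $Q$.
\item[(iii)] For every classifier with two outputs, there are a set $J$ of $s$ features and two targets, both related to $P$ through $\sigma(X_J)$-SJS, with the following property. Any estimator based on $N\le(n-1)^2/10$ copies of $(X_J,C)$ misses $Q[A_1]$ by at least $1/4$ with probability at least $1/4$ under one of the two targets.
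\end{itemize}
\end{proposition}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:sample}}]
Show (i) and (ii): The classifiers of Theorem~\ref{th:lower}~(i) have determinants of at least $1/2$. So \eqref{eq:var} gives (i), and $\gamma_j\ge1/2$ for all $j$. A classifier with retention $1/(2D)$ from Theorem~\ref{th:exist} then has $|\det R|\ge1/(4D)$, which gives (ii).

Show (iii): Write $g_1(u)=\sin^2\alpha_u$ with $\alpha_u\in[0,\pi/2]$. There are distinct $u,u'\in U$ with $|\alpha_u-\alpha_{u'}|\le\alpha=\pi/(2(n-1))$. They form a cell $F$ of some $\sigma(X_J)$. Consider
\begin{equation*}
Q\ =\ p\,P_1[\,\cdot\,|\,F]+(1-p)\,P_2[\,\cdot\,|\,F],\qquad p\in\{1/4,\,3/4\}.
\end{equation*}
Then $Q[A_1]=p$, and $Q_i$ has the density $\one_F/P_i[F]$ with respect to $P_i$. So both targets are related to $P$ through $\sigma(X_J)$-SJS.

Under both targets $X_J$ takes the same constant value, and $Q[C=1]$ lies between $g_1(u)$ and $g_1(u')$. The Hellinger affinity of the two distributions of $(X_J,C)$ is therefore at least $\cos\alpha$. Hence the total variation distance of the two sample distributions is at most
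\begin{equation*}
\sqrt{1-\cos^{2N}\alpha}\ \le\ \sqrt N\,\alpha\ \le\ \frac{\pi}{2\sqrt{10}}\ <\ \frac12.
\end{equation*}
No estimate is at a distance of less than $1/4$ from both values of $p$. So the two error probabilities sum to at least $1/2$.
\end{proof}

For fixed $s$, the sample size needed with the best single classifier is thus of exact order $d^{2s}$, whereas it is bounded with tailored classifiers. The lower bound holds even if the estimator is told $J$.

\begin{remark}
Proposition~\ref{pr:sample}~(iii) is a worst-case statement, and its targets are concentrated on one cell. It concerns estimators that see only the shifted features and the classifier output, as proposed in Section~5.3 of \cite{Tasche}. The algorithm SEES-d of \cite{Chen} pools tables for many sets of features. Our results with $s=2m$ limit the rank and the conditioning of the matrices on which its analysis relies, but they are not sample size bounds for that algorithm.\hfill\qed
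\end{remark}

\section{Conclusions}

The conditional confusion matrix method loses nothing of the separation of two classes if the classifier is chosen for the features that shift. A classifier chosen beforehand may lose a factor equal to the number $D$ of candidates, and with a suitable randomisation it need not lose more. Neither high accuracy nor a subexponential number of outputs prevents a loss that grows with $D$. In practice, this speaks for storing the posterior probabilities and thresholding them separately for each candidate.

Two gaps remain. For two classes we have not determined the worst-case retention with $3\le K<D^2$ outputs, which lies between $1/D$ and $\sqrt{2\log(K)/D}$. For $\ell\ge3$ we do not know whether the logarithm in Proposition~\ref{pr:multi} is needed.

\appendix

\section{Some standard tools}
\label{se:tools}

\textbf{Ekeland's variational principle} (Ekeland~\cite{Ekeland}). Let $\Phi$ be a bounded continuous real function on a non-empty complete metric space with metric $\mathrm{dist}$, and let $\lambda>0$. Then there is a point $x$ with $\Phi(y)\le\Phi(x)+\lambda\,\mathrm{dist}(x,y)$ for all $y$.

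\textbf{Sums of random signs.} Let $\xi_1,\ldots,\xi_n$ be independent and uniform on $\{\pm1\}$. Hoeffding's inequality states that $|\sum_i\xi_i|>\alpha n$ has probability at most $2e^{-\alpha^2n/2}$. The sum $Z=\sum_ia_i\xi_i$ satisfies $E[Z^4]\le3|a|^4$. By the Paley--Zygmund inequality, $Z^2\ge|a|^2/4$ therefore has probability at least $3/16$. By symmetry, $Z\ge|a|/2$ has probability at least $3/32>1/11$.

\textbf{Nets.} For $0<\varrho\le1$, the unit sphere of a $D$-dimensional normed space contains a set of at most $(3/\varrho)^D$ points such that every point of the sphere is within distance $\varrho$ of one of them.

\textbf{Hellinger affinity.} The affinity of two discrete distributions $\mu$ and $\nu$ is $a=\sum_x\sqrt{\mu(x)\,\nu(x)}$. It is multiplicative for product measures, and the total variation distance is at most $\sqrt{1-a^2}$. Bernoulli distributions with parameters $\sin^2\alpha$ and $\sin^2\beta$, where $\alpha,\beta\in[0,\pi/2]$, have affinity $\cos(\alpha-\beta)$.

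\section{Proofs}
\label{se:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{le:plank}}]
We write $E$ for $E_P$.

\emph{Step 1: A change of density.} For an integrable random variable $S\ge1$, define
\begin{gather*}
M_j=E\bigl[\psi_j\psi_j^\top/S\bigm|\G_j\bigr],\qquad\varphi_j=M_j^{-1/2}\,\psi_j,\\
t_j=\frac{1-\eps}{r\,D}\,E\bigl[\,|\varphi_j|\,\bigm|\G_j\bigr],\qquad\Lambda(S)=\sum_{j=1}^Dt_j\,|\varphi_j|.
\end{gather*}
Almost surely, the conditional distribution of $\psi_j$ given $\G_j$ is not concentrated on a proper linear subspace. As $1/S>0$, it follows that $M_j$ is positive definite and $t_j>0$. By construction,
\begin{equation}\label{eq:iso}
E\bigl[\varphi_j\varphi_j^\top/S\bigm|\G_j\bigr]\ =\ I.
\end{equation}
Taking the trace and applying the conditional Cauchy--Schwarz inequality gives $E[\,|\varphi_j|\,|\,\G_j]^2\le r\,E[S\,|\,\G_j]$. Hence $E[t_j^2]<\infty$ and
\begin{equation}\label{eq:contract}
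E[\Lambda(S)]\ =\ \frac{1-\eps}{r\,D}\sum_{j=1}^DE\Bigl[E\bigl[\,|\varphi_j|\,\bigm|\G_j\bigr]^2\Bigr]\ \le\ (1-\eps)\,E[S].
\end{equation}

The map $\Lambda$ is monotone. Indeed, if $S$ increases, then $M_j$ decreases in the order of positive semidefinite matrices, so that $|\varphi_j|^2=\psi_j^\top M_j^{-1}\psi_j$ increases. Let $S_0=1$ and $S_{k+1}=1+\Lambda(S_k)$. This sequence increases, and $E[S_k]\le1/\eps$ by \eqref{eq:contract}. So it has an integrable limit $S$. By dominated convergence, the matrices $M_j$ for $S_k$ converge to those for $S$. Hence the variables $|\varphi_j|$ for $S_k$ increase to those for $S$, and monotone convergence gives
\begin{equation}\label{eq:fix}
S\ =\ 1+\sum_{j=1}^Dt_j\,|\varphi_j|.
\end{equation}
From now on, $M_j$, $\varphi_j$ and $t_j$ refer to this $S$.

\emph{Step 2: A choice of orientations.} Let $\mathcal{O}$ be the set of tuples $O=(O_1,\ldots,O_D)$, up to almost sure equality, in which $O_j$ is a $\G_j$-measurable orthogonal $r\times r$ matrix. With the operator norm $\Vert\cdot\Vert$, let
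\begin{equation*}
\mathrm{dist}(O,O')\ =\ \sum_{j=1}^DE\bigl[t_j^2\,\Vert O_j-O_j'\Vert\bigr].
\end{equation*}
Then $\mathcal{O}$ is a closed subset of a product of $L^1$-spaces and hence complete. Define
\begin{equation*}
f_O=\frac1S\sum_{j=1}^Dt_j\,O_j\,\varphi_j,\qquad\Phi(O)=E\bigl[S\,|f_0+f_O|^2\bigr].
\end{equation*}
By \eqref{eq:fix}, $|f_O|\le1$, so $\Phi$ is bounded. As $t_j>0$, convergence in $\mathcal{O}$ implies convergence in probability, and $\Phi$ is continuous by dominated convergence. Ekeland's principle yields $O\in\mathcal{O}$ with
\begin{equation}\label{eq:ekeland}
\Phi(O')-\Phi(O)\ \le\ 2\,\eps\,\mathrm{dist}(O,O')\qquad\text{for all}\ O'\in\mathcal{O}.
\end{equation}

\emph{Step 3: Reflections.} Let $f=f_O$ and $N_j=E[(f_0+f)\,\varphi_j^\top\,|\,\G_j]$. Fix $j$, a unit vector $w\in\mathbb{R}^r$ and $F\in\G_j$. Obtain $O'$ from $O$ by replacing $O_j$ with $O_j\,(I-2\,\one_F\,w\,w^\top)$. Then $\mathrm{dist}(O,O')=2\,E[\one_F\,t_j^2]$ and
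\begin{equation*}
f_{O'}\ =\ f-2\,\one_F\,\frac{t_j\,(w\cdot\varphi_j)}{S}\,O_jw.
\end{equation*}
We expand the square in $\Phi(O')$. All terms are integrable because $t_j|\varphi_j|\le S$. Conditioning on $\G_j$ and using \eqref{eq:iso}, we find
\begin{equation*}
\Phi(O')-\Phi(O)\ =\ 4\,E\Bigl[\one_F\,\bigl(t_j^2-t_j\,(O_jw)\cdot(N_jw)\bigr)\Bigr].
\end{equation*}
Since $F\in\G_j$ is arbitrary, \eqref{eq:ekeland} implies $(O_jw)\cdot(N_jw)\ge(1-\eps)\,t_j$ almost surely. Let $w$ range over a countable dense set of unit vectors. Then almost surely
\begin{equation*}
|N_jw|\ \ge\ (1-\eps)\,t_j\,|w|\qquad\text{for all}\ w\in\mathbb{R}^r.
\end{equation*}
Finally, given $v$, take the $\G_j$-measurable vector $w=M_j^{1/2}v$. It satisfies $w\cdot\varphi_j=v\cdot\psi_j$, and therefore
\begin{align*}
\bigl|E[(f_0+f)\,(v\cdot\psi_j)\,|\,\G_j]\bigr|\ =\ |N_jw|
&\ \ge\ \frac{(1-\eps)^2}{r\,D}\,|w|\,E\bigl[\,|\varphi_j|\,\bigm|\G_j\bigr]\\
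&\ \ge\ \frac{(1-\eps)^2}{r\,D}\,E\bigl[\,|v\cdot\psi_j|\,\bigm|\G_j\bigr].\qedhere
\end{align*}
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:multi}}]
Let $d$ be so large that $M=\lfloor d/(5\ell^2\log d)\rfloor\ge1$. Let $\mathcal{N}$ be the set of probability vectors in $\mathbb{R}^\ell$ whose components are multiples of $1/M$. It has at most $(M+1)^\ell$ elements, and every probability vector is within $\Vert\cdot\Vert_1$-distance $\ell/M$ of it. Let $n\ge4M$ be a multiple of $2\ell$. Draw $d$ independent uniform partitions of $\{1,\ldots,n\}$ into blocks of size $\ell$.

Fix a map $g:\{1,\ldots,n\}\to\mathcal{N}$. Call a block $F$ \emph{flat} if there is a non-zero $a\in\mathbb{R}^F$ with $\sum_ua_u=0$ and
\begin{equation}\label{eq:flat}
\Bigl\Vert\sum_{u\in F}a_u\,g(u)\Bigr\Vert_1\ \le\ \frac{2\pi\sqrt\ell}{M}\,\Vert a\Vert_1.
\end{equation}
Generate the first $n/(2\ell)$ blocks of each partition element by element. Suppose that the elements $u_1,\ldots,u_{\ell-2}$ of the current block have been drawn. Choose a two-dimensional subspace of $V$ that is orthogonal to the $\ell-3$ vectors $g(u_k)-g(u_1)$, $2\le k\le\ell-2$. Divide it into $M$ double sectors of angle $\pi/M$. Assign each of the $n'\ge n/2$ remaining points $u$ to a sector that contains the projection of $g(u)-g(u_1)$. By convexity, the last two elements of the block fall into the same sector with conditional probability at least $1/M-1/n'\ge1/(2M)$.

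If they do, take a unit vector in the subspace that is normal to a line in this sector. Its inner products with the vectors $g(u_k)-g(u_1)$ vanish for $k\le\ell-2$ and are at most $\sqrt2\,\pi/M$ in absolute value for $k=\ell-1,\ell$. Hence the map $(a_2,\ldots,a_\ell)\mapsto\sum_{k\ge2}a_k\,(g(u_k)-g(u_1))$ from $\mathbb{R}^{\ell-1}$ to $V$ has a singular value of at most $2\pi/M$. With $a_1=-\sum_{k\ge2}a_k$, it follows that the block is flat.

The probability that some map $g$ has no flat block in any partition is therefore at most
\begin{equation*}
(M+1)^{\ell n}\,\exp\Bigl(-\frac{d\,n}{4\,\ell\,M}\Bigr).
\end{equation*}
This tends to $0$ as $n\to\infty$, because $4\ell^2M\log(M+1)<d$. The probability that two points share a block in all partitions is at most $\binom n2\bigl(\frac{\ell-1}{n-1}\bigr)^d$ and also tends to $0$. Fix partitions for which neither event occurs.

Let $u$ be uniform on $\{1,\ldots,n\}$, let $X_j$ be its block in the $j$-th partition, and let $\eta$ be proportional to $(1,u,\ldots,u^{\ell-1})$. The features determine $u$, and any $\ell$ posteriors are linearly independent. So this is a $(d,1)$-source. On each block $F$, the map $v\mapsto a=\bigl(\sum_iv_i\,P_i[u\,|\,F]\bigr)_{u\in F}$ is a bijection from $V$ to the vectors in $\mathbb{R}^F$ with sum zero. Under this map, the two sides compared in Definition~\ref{de:retention} become $\Vert\sum_ua_u\,g(u)\Vert_1$ and $\Vert a\Vert_1$. Rounding an arbitrary classifier to $\mathcal{N}$ and applying \eqref{eq:flat} gives $\varrho(g)\le(2\pi\sqrt\ell+\ell)/M$.
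\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:many}}]
Show (i): The posterior will have $D$ random digits, and the $j$-th candidate will reveal exactly the first $j-1$ of them. Let $J_1,\ldots,J_D$ be the subsets of $\{1,\ldots,d\}$ with $s$ elements, and let $J_{D+1}=\{1,\ldots,d\}$. Let $\Gamma=\{\pm1\}^D$ with componentwise multiplication. Fix $0<\delta\le1/2$ and $\alpha>0$.

\emph{Step 1: Maps that are hard to predict.} Call a function of several variables \emph{cylindrical} if it is a product of $\pm1$-valued functions each of which ignores at least one variable. Let $T$ be a finite set and $J\ne\emptyset$. There are at most $2^{|J|\,|T|^{|J|-1}}$ cylindrical functions on $T^J$. If $\tau:T^J\to\Gamma$ is chosen uniformly at random and $\vartheta$ is a non-trivial character of $\Gamma$, the $|T|^{|J|}$ values $\vartheta(\tau(z))$ are independent uniform signs. By Hoeffding's inequality and a union bound, for sufficiently large $T$ there are hence maps $\tau_i:T^{J_i}\to\Gamma$, $i=1,\ldots,D+1$, with
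\begin{equation}\label{eq:disc}
\Bigl|\,|T|^{-|J_i|}\sum_{z\in T^{J_i}}\vartheta(\tau_i(z))\,\chi(z)\Bigr|\ \le\ \alpha
\end{equation}
for all non-trivial characters $\vartheta$ and all cylindrical $\chi$.

\emph{Step 2: The source.} Let $B=(B_1,\ldots,B_D)$ be uniform on $\Gamma$, and let $B^{(i)}=(B_1,\ldots,B_{i-1},1,\ldots,1)$. Given $B$, draw independently for $i=1,\ldots,D+1$ a family $(z_k,w_k)_{k\in J_i}$ of \emph{shares} in $T\times\Gamma$, uniformly subject to
\begin{equation*}
\tau_i(z)\prod_{k\in J_i}w_k\ =\ B^{(i)}.
\end{equation*}
Call it the $i$-th \emph{sharing}. It has two properties conditional on $B$:
\begin{itemize}
\item[(a)] Every proper subfamily of its shares is uniformly distributed. This holds because any one of the $w_k$ can absorb the constraint.
\item[(b)] The expected value of a cylindrical function of its shares differs by at most $2^D\alpha$ from the expected value under the uniform distribution on $(T\times\Gamma)^{J_i}$. For the density of the sharing is $\sum_\vartheta\vartheta(B^{(i)})\,\vartheta(\tau_i(z))\prod_k\vartheta(w_k)$, and \eqref{eq:disc} applies to each non-trivial $\vartheta$ once the $w_k$ are fixed.
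\end{itemize}
Let the feature $X_k$ consist of all shares with index $k$. The features determine $B^{(D+1)}=B$, so we may define the labels by
\begin{equation*}
\eta_1\ =\ \frac12+\frac14\sum_{i=1}^D\delta^i\,B_i\ \in\ [1/4,\,3/4].
\end{equation*}
For $j\le D$, the vector $X_{J_j}$ consists of the $j$-th sharing and of proper subfamilies of the other sharings. By (a), conditional on $\G_j=\sigma(X_{J_j})$ the signs $B_1,\ldots,B_{j-1}$ are known, while $B_j,\ldots,B_D$ are independent and uniform. In the notation of Remark~\ref{rm:binary}, this gives
\begin{equation*}
\psi_j=\frac{\delta^j}4\,(B_j+\zeta_j),\qquad\text{with}\quad\zeta_j=\sum_{i>j}\delta^{i-j}B_i\quad\text{and}\quad|\zeta_j|\le2\delta\le1.
\end{equation*}
Hence $E_P[\,|B_j+\zeta_j|\,|\,\G_j]=1$. In particular, \eqref{eq:gram} holds.

\emph{Step 3: Reduction to a maximum.} Let $g$ be a classifier with $K$ outputs. Let $\chi_{c,j}\in\{\pm1\}$ be the sign of $E_P[g_c\,B_j\,|\,\G_j]$. It is a function of $X_{J_j}$, which we extend arbitrarily to all values of the shares. Put $Y_{c,j}=B_j\,\chi_{c,j}$. Taking expected values in \eqref{eq:binary} gives $\varrho(g)\le E_P[\sum_cg_c\,Y_{c,j}]+2\delta$. We sum over $j$ and obtain
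\begin{equation}\label{eq:max}
D\,\bigl(\varrho(g)-2\delta\bigr)\ \le\ E_P\Bigl[\max_{c}\sum_{j=1}^DY_{c,j}\Bigr].
\end{equation}

\emph{Step 4: Near independence.} We claim that for each $c$ and each non-empty $I\subset\{1,\ldots,D\}$,
\begin{equation}\label{eq:bias}
\Bigl|E_P\Bigl[\prod_{h\in I}Y_{c,h}\Bigr]\Bigr|\ \le\ \beta,\qquad\text{where}\ \beta=D\,2^D\alpha.
\end{equation}
Let $j=\max I$. For $i>j$ and $h\in I$, the set $J_i$ is not contained in $J_h$. Hence, for fixed $B$ and fixed other sharings, the product in \eqref{eq:bias} is a cylindrical function of the shares of the $i$-th sharing. Replace the sharings $i=j+1,\ldots,D+1$ one after the other with independent uniform families. By (b), this changes the expected value by at most $\beta$ in total. Afterwards all shares depend on $B$ only through $B_1,\ldots,B_{j-1}$. So $B_j$ is independent of the other factors of the product, and the expected value is zero. This proves \eqref{eq:bias}.

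For $\lambda>0$, \eqref{eq:bias} implies
\begin{align*}
E_P\Bigl[\exp\Bigl(\lambda\sum_jY_{c,j}\Bigr)\Bigr]&\ =\ (\cosh\lambda)^D\,E_P\Bigl[\prod_j\bigl(1+Y_{c,j}\tanh\lambda\bigr)\Bigr]\\
&\ \le\ (1+2^D\beta)\,e^{D\lambda^2/2}.
\end{align*}
By Jensen's inequality, the right-hand side of \eqref{eq:max} is then at most $\lambda^{-1}\log\bigl(K(1+2^D\beta)\bigr)+D\lambda/2$. Optimising over $\lambda$ yields
\begin{equation*}
\varrho(g)\ \le\ \sqrt{\frac{2\log K}{D}}+\sqrt{\frac{2^{D+1}\beta}{D}}+2\,\delta.
\end{equation*}
Statement (i) follows by choosing $\alpha$ and $\delta$ small enough.

Show (ii): If $K<11^4$, then $D<121$ and $\log K\le D$. In this case Theorem~\ref{th:exist} gives the assertion for any $c\le1/121$. Otherwise let
\begin{equation*}
b=\Bigl\lfloor\frac{\log K}{4\log11}\Bigr\rfloor\qquad\text{and}\qquad\varrho=\sqrt{\frac b{32\,D}}.
\end{equation*}
Then $1\le b\le D$ and $b\ge\log(K)/(8\log11)$. So it suffices to reach retention $\varrho$.

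Split $\{1,\ldots,D\}$ into $b$ groups of size at most $2D/b$. Let $a\in\mathbb{R}^D$ with $\Vert a\Vert_1=1$. The Euclidean norms of the restrictions of $a$ to the groups sum to at least $\sqrt{b/(2D)}=4\varrho$. Apply the bound $1/11$ from Appendix~\ref{se:tools} to each group. It shows that a uniform $\xi\in\{\pm1\}^D$ satisfies $a\cdot\xi\ge2\varrho$ with probability at least $11^{-b}\ge K^{-1/4}$.

Take a $\varrho$-net of the $\Vert\cdot\Vert_1$-sphere with at most $(3/\varrho)^D\le(17\sqrt D)^D$ points, and draw independent uniform $\xi^1,\ldots,\xi^K$. The probability that some point $a$ of the net has $\max_c a\cdot\xi^c<2\varrho$ is at most $(17\sqrt D)^D\exp(-K^{3/4})$. This is less than $1$, because $D\le\sqrt K$ and $\log(17x)<x$ for $x=K^{1/4}\ge11$. Hence there are sign vectors with $\max_ca\cdot\xi^c\ge\varrho\,\Vert a\Vert_1$ for all $a\in\mathbb{R}^D$. By the separation theorem, their convex hull contains $[-\varrho,\varrho]^D$.

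We can therefore choose a probability vector $g$, as a function of the signs of the variables $\psi_j$ from Remark~\ref{rm:binary}, such that $\sum_cg_c\,\xi^c_j=\varrho\,\mathrm{sign}(\psi_j)$ for all $j$. Then
\begin{equation*}
\sum_{c=1}^K\bigl|E_P[g_c\,\psi_j\,|\,\G_j]\bigr|\ \ge\ E_P\Bigl[\sum_{c=1}^Kg_c\,\xi_j^c\,\psi_j\Bigm|\G_j\Bigr]\ =\ \varrho\,E_P\bigl[\,|\psi_j|\,\bigm|\G_j\bigr],
\end{equation*}
which is \eqref{eq:binary}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BNS} L.~Babai, N.~Nisan and M.~Szegedy, Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs, \emph{J. Comput. System Sci.}, \textbf{45} (1992), 204--232.

\bibitem{Ball} K.~Ball, The plank problem for symmetric bodies, \emph{Invent. Math.}, \textbf{104} (1991), 535--543.

\bibitem{Bang} T.~Bang, A solution of the ``plank problem'', \emph{Proc. Amer. Math. Soc.}, \textbf{2} (1951), 990--993.

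\bibitem{Chen} L.~Chen, M.~Zaharia and J.~Zou, Estimating and explaining model performance when both covariates and labels shift, \emph{Advances in Neural Information Processing Systems}, \textbf{35} (2022), arXiv:2209.08436.

\bibitem{Ekeland} I.~Ekeland, On the variational principle, \emph{J. Math. Anal. Appl.}, \textbf{47} (1974), 324--353.

\bibitem{Garg} S.~Garg, Y.~Wu, S.~Balakrishnan and Z.~C.~Lipton, A unified view of label shift estimation, \emph{Advances in Neural Information Processing Systems}, \textbf{33} (2020).

\bibitem{GH} A.~Giannopoulos and M.~Hartzoulaki, Random spaces generated by vertices of the cube, \emph{Discrete Comput. Geom.}, \textbf{28} (2002), 255--273.

\bibitem{KMS} A.~Kumar, R.~Meka and A.~Sahai, Leakage-resilient secret sharing against colluding parties, \emph{Proceedings of the 60th IEEE Symposium on Foundations of Computer Science}, 2019.

\bibitem{Lewis} D.~R.~Lewis, Finite dimensional subspaces of $L_p$, \emph{Studia Math.}, \textbf{63} (1978), 207--212.

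\bibitem{Lipton} Z.~C.~Lipton, Y.-X.~Wang and A.~Smola, Detecting and correcting for label shift with black box predictors, \emph{Proceedings of the 35th International Conference on Machine Learning}, 2018.

\bibitem{Nazarov} F.~L.~Nazarov, The Bang solution of the coefficient problem, \emph{St. Petersburg Math. J.}, \textbf{9} (1998), 407--419.

\bibitem{Saerens} M.~Saerens, P.~Latinne and C.~Decaestecker, Adjusting the outputs of a classifier to new a priori probabilities: A simple procedure, \emph{Neural Comput.}, \textbf{14} (2002), 21--41.

\bibitem{Tasche} D.~Tasche, Sparse joint shift in multinomial classification, \emph{Foundations of Data Science} (2024), arXiv:2303.16971.

\bibitem{TascheInv} D.~Tasche, Invariance assumptions for class distribution estimation, 2023, arXiv:2311.17225.

\bibitem{Teisseyre} P.~Teisseyre and J.~Mielniczuk, A generalized approach to label shift: the conditional probability shift model, 2025, arXiv:2503.02583.

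\end{thebibliography}

\end{document}
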